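# Adalina by One Random Sign: A Short Proof for the Shapley Value and Other Semi-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-values, among them the Shapley value, are standard attribution scores, and with many players they usually have to be estimated. Li, Yu and Low (2026) proved two guarantees for their linear-space estimator Adalina. It reaches accuracy $\epsilon$ with probability $1-\delta$ after $O(\frac{n}{\epsilon^2}\log\frac1\delta)$ utility queries, and its mean squared error after $T$ samples is within $O(1/T^2)$ of that of the best constant control variate. We give a short, self-contained proof of this theorem. Concentration follows from Jensen's inequality, once each random vector is replaced by its length times a biased sign. Adaptivity is handled by one identity, which gives both the tail bound and an exact formula for the mean squared error. The argument also lowers the constant in the query complexity from $36$ to $8$ and removes the restriction on $\epsilon$. One further observation removes the symmetry assumption on the semi-value.

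## 1. Introduction

Attribution methods in machine learning often score features or data points by the Shapley value (Shapley, 1953) or by another semi-value (Dubey et al., 1981). Let $[n]=\{1,\dots,n\}$ with $n\ge2$, let $U\colon2^{[n]}\to\mathbb R$ be a utility function, and let $\mu$ be a probability measure on $[0,1]$. The associated semi-value $\boldsymbol\phi\in\mathbb R^n$ has coordinates

$$
\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|+1}\,[U(S\cup\{i\})-U(S)],\qquad p_s=\int_0^1x^{s-1}(1-x)^{n-s}\,\mathrm d\mu(x).\tag{1}
$$

The weights $m_s=\binom{n-1}{s-1}p_s$ sum to one. We assume $\|U\|_\infty\le C$ for some $C>0$, and $\|\cdot\|$ denotes the Euclidean norm.

A randomized estimate $\hat{\boldsymbol\phi}$ is judged in two ways. One is its mean squared error (MSE), $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2$. The other is its query complexity, the number of utility queries that guarantees $\mathbb P(\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|\ge\epsilon)\le\delta$. Wang and Jia (2023) obtained the query complexity $O(\frac n{\epsilon^2}\log\frac n\delta)$ for the Banzhaf value, and Li and Yu (2024) obtained it for all the semi-values in common use. Chen et al. (2025) proved $O(\frac{n}{\epsilon^2\delta})$ for the Shapley value.

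Li, Yu and Low (2026) then reached $O(\frac n{\epsilon^2}\log\frac1\delta)$ in linear space, together with a guarantee on the MSE. In the notation recalled in Sections 3 and 4, their main theorem says that if $m_1=m_n$, then

$$
\mathbb E\|\hat{\boldsymbol\phi}^{\mathrm{Adalina}}-\boldsymbol\phi\|^2\le\frac{nD^*\operatorname{Var}[u]-\|\boldsymbol\varphi\|^2}{T}+\frac{6nD^*\|U\|_\infty^2}{T(T-1)},\tag{2}
$$

where the first term is the MSE of an oracle estimate $\hat{\boldsymbol\phi}^{\gamma^*}$. Moreover, for $0<\epsilon\le2C$,

$$
T\ge\frac{36nD^*C^2}{\epsilon^2}\log\frac4\delta\quad\Longrightarrow\quad\mathbb P(\|\hat{\boldsymbol\phi}^{\mathrm{Adalina}}-\boldsymbol\phi\|\ge\epsilon)\le\delta.\tag{3}
$$

This rests on their theorem for the non-adaptive estimate $\hat{\boldsymbol\phi}$, which computes its MSE and shows that

$$
\mathbb P(\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|\ge\epsilon)\le2\exp\Big(-\frac{T\epsilon^2}{4nD^*C^2}\Big)\quad\text{for }0<\epsilon\le\tfrac32C\sqrt{nD^*}.\tag{4}
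$$

Theirs is the only proof of (2) and (3) that we know of. It passes through an inequality of Yurinsky (1995), a vector Bernstein inequality and a leave-one-out estimator. Known arguments can shorten the concentration step (see Appendix B), but they leave the analysis of adaptivity as it is. We therefore ask:

> *Can (2), (3) and (4) be proved directly, with no loss in the constants?*

**Our theoretical contributions.** We prove all three. Beyond the inequalities of Jensen, Markov and Cauchy–Schwarz, we use only Hoeffding's lemma for one real random variable, and we include its proof. The table shows what is replaced.

| Step | Li, Yu and Low (2026) | This paper |
|---|---|---|
| Vector concentration | Expand all even moments, count terms with multinomial coefficients, resum, and derive a Bernstein inequality | One random sign and Jensen's inequality |
| Tail of Adalina | Compare with the oracle, concentrate $\hat\gamma$, take a union bound, and bound $D^*$ from below to check the range of $\epsilon$ | One use of vector concentration, with $\lvert\hat\gamma\rvert\le C$ |
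| MSE of Adalina | Pass to a leave-one-out estimator, then bound the discrepancy, the variances and the covariances | Expand one square, which gives an equality |

The proof consists of Appendices A.1–A.3, with the definitions in Sections 3 and 4. Proposition 3.2, Corollary 4.2 and Proposition 4.3 are supplements that it does not use.

## 2. Vector Concentration from a Random Sign

We need Hoeffding's inequality for vectors that lie in a ball and are not necessarily centered.

**Theorem 2.1 (Vector Hoeffding inequality).** *Let $\mathbf X_1,\dots,\mathbf X_T$ be independent random vectors in a Euclidean space, with $\|\mathbf X_t\|\le R$ for some $R>0$. For every $\epsilon>0$,*

$$
\mathbb P\Big(\Big\|\frac1T\sum_{t=1}^T(\mathbf X_t-\mathbb E\mathbf X_t)\Big\|\ge\epsilon\Big)\le2\exp\Big(-\frac{T\epsilon^2}{2R^2}\Big).
$$

The proof is in Appendix A.1, and its idea is as follows. For a unit vector $\boldsymbol\theta$, the quantity $\|r\boldsymbol\theta+\mathbf X\|^2$ depends on $\mathbf X$ only through $\langle\boldsymbol\theta,\mathbf X\rangle$ and $\|\mathbf X\|^2$. These two numbers are the first two moments of a scalar $\xi=\pm\|\mathbf X\|$ whose sign is suitably biased. Hence $\|r\boldsymbol\theta+\mathbf X\|^2$ is an average of $(r+\xi)^2$, and convexity moves the problem to the real line.

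**Earlier work.** The statement of Theorem 2.1 is not new. Its centered case is contained in Pinelis (1994, Theorem 3.5). The uncentered form is quoted, for example, by Li and Lin (2025, Lemma 29), with a reference to Pinelis and Sakhanenko (1986).

Several ingredients of the proof are also known.

- The potential $\cosh\|\cdot\|$ is that of Pinelis and Sakhanenko (1986) and Pinelis (1994).
- Replacing a bounded scalar by a two-point variable with the same mean is due to Hoeffding (1963).
- Convexity of $\cosh\sqrt{\cdot}$ is a known tool for symmetric summands; see, e.g., Chen and Lyu (2026, Lemma C.1).
- Reductions of vector martingales to one or two dimensions appear in Kallenberg and Sztencel (1991), Hayes (2005), Zhang and Cutkosky (2022, Appendix E.3), and Juškevičius and Šileikis (2026).

Our proof applies the two-point replacement to the uncentered vector. This makes symmetrization unnecessary, and it avoids doubling the radius by centering.

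## 3. The Framework and Its Unbiased Estimates

We recall the estimates of Li, Yu and Low (2026). For $\emptyset\subsetneq S\subsetneq[n]$ with $|S|=s$, let $\mathbf w_S\in\mathbb R^n$ have entries $p_s$ on $S$ and $-p_{s+1}$ off $S$. Collecting the coefficient of each $U(S)$ in (1) gives

$$
\boldsymbol\phi=\boldsymbol\varphi+\big(m_nU([n])-m_1U(\emptyset)\big)\mathbf 1_n,\qquad\boldsymbol\varphi=\sum_{\emptyset\subsetneq S\subsetneq[n]}U(S)\,\mathbf w_S.\tag{5}
$$

For $1\le s\le n-1$, put

$$
\rho_s=\sqrt{n\Big(\frac{m_s^2}{s}+\frac{m_{s+1}^2}{n-s}\Big)},\qquad D^*=\Big(\sum_{s=1}^{n-1}\rho_s\Big)^2,\qquad q_s^*=\frac{\rho_s}{\sqrt{D^*}},\qquad K=nD^*.
$$

A random set $\mathbf S$ is drawn by choosing its size from $\mathbf q^*$ and then choosing uniformly among the sets of that size. Let $\mathbf z_S=\mathbf w_S/\mathbb P(\mathbf S=S)$. Sets of probability zero have $\mathbf w_S=\mathbf 0$ and are ignored. Write $u=U(\mathbf S)$ and $\mathbf z=\mathbf z_{\mathbf S}$. Then

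$$
\|\mathbf z\|^2=K,\qquad\mathbb E[u\mathbf z]=\boldsymbol\varphi,\qquad\boldsymbol\nu:=\mathbb E\mathbf z=(m_1-m_n)\mathbf 1_n.\tag{6}
$$

For the first identity, note that $\binom nsp_s=\frac nsm_s$ and $\binom nsp_{s+1}=\frac n{n-s}m_{s+1}$, so $\binom ns\|\mathbf w_S\|=\sqrt n\,\rho_s$. The second holds by the definition of $\mathbf z_S$. The third is (5) for $U\equiv1$, whose semi-value is zero.

Take $T\ge1$ independent copies $(u_t,\mathbf z_t)$ of $(u,\mathbf z)$. A bar denotes the average over these copies, as in $\overline{u\mathbf z}=\frac1T\sum_tu_t\mathbf z_t$. The estimate with control variate $\gamma\in\mathbb R$ is

$$
\hat{\boldsymbol\phi}^\gamma=\overline{(u-\gamma)\mathbf z}+\big[m_n(U([n])-\gamma)-m_1(U(\emptyset)-\gamma)\big]\mathbf 1_n,
$$

and the non-adaptive estimate is $\hat{\boldsymbol\phi}=\hat{\boldsymbol\phi}^0$. Like Li, Yu and Low, we do not count the two fixed queries $U(\emptyset)$ and $U([n])$. Subtracting (5) gives the identity on which the analysis rests:

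$$
\hat{\boldsymbol\phi}^\gamma-\boldsymbol\phi=(\overline{u\mathbf z}-\boldsymbol\varphi)-\gamma\,(\bar{\mathbf z}-\boldsymbol\nu).\tag{7}
$$

It holds for every sample, so $\gamma$ may depend on the data.

**Theorem 3.1.** *For every semi-value and every $\epsilon>0$,*

$$
\mathbb P(\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|\ge\epsilon)\le2\exp\Big(-\frac{T\epsilon^2}{2nD^*C^2}\Big)\quad\text{and}\quad\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2=\frac{nD^*\mathbb E[u^2]-\|\boldsymbol\varphi\|^2}{T}.
$$

This implies (4). The query complexity is linear in $n$ whenever $D^*\in O(1)$, which Li and Yu (2024, Proposition 4) verified for the semi-values in common use. To remain self-contained, we prove the following version of their result.

**Proposition 3.2.** *For every $n\ge2$, we have $\sqrt{D^*}\le\int_0^1\big(x^{-1/2}+(1-x)^{-1/2}\big)\,\mathrm d\mu(x)$.*

The integral is finite for weighted Banzhaf values, where $\mu$ is a point mass in $(0,1)$. It is also finite for Beta Shapley values with both parameters above $\frac12$, which include the Shapley value.

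## 4. The Adaptive Estimate and Its Exact Mean Squared Error

Let $\gamma^*=\mathbb Eu$ and $\sigma^2=\operatorname{Var}[u]$. Adalina replaces the unknown $\gamma^*$ by the sample mean:

$$
\hat{\boldsymbol\phi}^{\mathrm{Adalina}}=\hat{\boldsymbol\phi}^{\hat\gamma},\qquad\hat\gamma=\bar u.
$$

It keeps only the running averages $\overline{u\mathbf z}$, $\bar{\mathbf z}$ and $\bar u$, so it uses $\Theta(n)$ space.

**Theorem 4.1 (Main theorem).** *(a) For every semi-value and every $\epsilon>0$,*

$$
\mathbb P(\|\hat{\boldsymbol\phi}^{\mathrm{Adalina}}-\boldsymbol\phi\|\ge\epsilon)\le2\exp\Big(-\frac{T\epsilon^2}{8nD^*C^2}\Big).
$$

*Thus $T\ge\frac{8nD^*C^2}{\epsilon^2}\log\frac2\delta$ queries make this probability at most $\delta$.*

*(b) If $m_1=m_n$, then $\mathbb E\|\hat{\boldsymbol\phi}^{\gamma^*}-\boldsymbol\phi\|^2=(nD^*\sigma^2-\|\boldsymbol\varphi\|^2)/T$, and*

$$
\mathbb E\|\hat{\boldsymbol\phi}^{\mathrm{Adalina}}-\boldsymbol\phi\|^2=\mathbb E\|\hat{\boldsymbol\phi}^{\gamma^*}-\boldsymbol\phi\|^2+\frac{(4-\frac2T)\|\boldsymbol\varphi\|^2-nD^*\sigma^2}{T^2}.\tag{8}
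$$

*The last term is at most $3nD^*\|U\|_\infty^2/T^2$.*

Part (a) implies (3), and part (b) implies (2).

Part (a) needs no information about how close $\hat\gamma$ is to $\gamma^*$. In (7), $\hat\gamma$ multiplies a vector that is already small, so boundedness of $\hat\gamma$ is enough.

For part (b), observe that when $\boldsymbol\nu=\mathbf 0$, the random part of Adalina is the sample covariance $\overline{u\mathbf z}-\bar u\bar{\mathbf z}$. We use the classical index count for the variance of such a statistic (cf. Hoeffding, 1948), which is especially short here because $\|\mathbf z\|$ is constant. Zhou et al. (2026) use U-statistics to prove a related oracle property for leave-one-out baselines in policy gradients.

**Adalina against the oracle.** The last term of (8) can be negative. For the Shapley value this gives the following.

**Corollary 4.2.** *For the Shapley value with $n\ge5$, every $U$, every $T\ge1$ and every constant $\gamma$,*

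$$
\mathbb E\|\hat{\boldsymbol\phi}^{\mathrm{Adalina}}-\boldsymbol\phi\|^2\le\mathbb E\|\hat{\boldsymbol\phi}^{\gamma}-\boldsymbol\phi\|^2.
$$

**Non-symmetric semi-values.** For $m_1\ne m_n$, Li, Yu and Low turn to a different algorithm, Adalina-All. In fact the comparison with $\hat{\boldsymbol\phi}^{\gamma^*}$ holds for Adalina itself, although $\gamma^*$ need no longer be the best constant.

**Proposition 4.3.** *For every semi-value,*

$$
\mathbb E\|\hat{\boldsymbol\phi}^{\mathrm{Adalina}}-\boldsymbol\phi\|^2\le\mathbb E\|\hat{\boldsymbol\phi}^{\gamma^*}-\boldsymbol\phi\|^2+\frac{3nD^*\|U\|_\infty^2}{T^2}.
$$

## 5. Conclusion

The guarantees for Adalina follow from two observations. A biased sign reduces vector concentration to Hoeffding's lemma. Identity (7) writes the adaptive error in terms of centered averages, so that one concentration bound controls its tail and one expanded square gives its MSE. No auxiliary estimator, higher-moment expansion or condition on $\epsilon$ is needed.

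## References

Bach, F. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

Chen, L. and Lyu, Z. Learning robust allocations from incomplete payoff matrices. arXiv:2612.25824, 2026.

Chen, T., Seshadri, A., et al. A unified framework for provably efficient algorithms to estimate Shapley values. In *NeurIPS*, 2025.

Dubey, P., Neyman, A., and Weber, R. J. Value theory without efficiency. *Mathematics of Operations Research*, 6, 1981.

Hayes, T. P. A large-deviation inequality for vector-valued martingales. Manuscript, 2005.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Juškevičius, T. and Šileikis, M. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.

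Kallenberg, O. and Sztencel, R. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88, 1991.

Li, W. and Yu, Y. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. In *NeurIPS*, 2024. arXiv:2410.23808.

Li, W., Yu, Y., and Low, B. K. H. Adalina: Adaptive linear approximation for the Shapley value and beyond. In *ICML*, 2026. arXiv:2604.08438.

Li, Y. and Lin, Q. Diagonal over-parameterization in reproducing kernel Hilbert spaces as an adaptive feature model: Generalization and adaptivity. arXiv:2501.08679, 2025.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994. arXiv:1208.2200.

Pinelis, I. and Sakhanenko, A. I. Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications*, 30, 1986.

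Shapley, L. S. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.

Wang, J. T. and Jia, R. Data Banzhaf: A robust data valuation framework for machine learning. In *AISTATS*, 2023.

Yurinsky, V. *Sums and Gaussian Vectors*. Springer, 1995.

Zhang, J. and Cutkosky, A. Parameter-free regret in high probability with heavy tails. arXiv:2210.14355, 2022.

Zhou, H., Ye, K., Xu, E., Zhu, J., Yang, Y., Gong, S., and Shi, C. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

Hoeffding's lemma (Hoeffding, 1963) says that a real random variable with $|\xi|\le c$ satisfies

$$
\mathbb Ee^{\pm(\xi-\mathbb E\xi)}\le e^{c^2/2}.\tag{9}
$$

Indeed, $h(x)=\log\mathbb Ee^{x(\xi-\mathbb E\xi)}$ has $h(0)=h'(0)=0$. Also $h''(x)\le c^2$, because $h''(x)$ is the variance of $\xi$ under its law reweighted in proportion to $e^{x\xi}$.

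Now let $\mathbf v$ be a fixed vector and $\mathbf X$ a random vector with $\|\mathbf X\|\le c$. Write $\mathbf v-\mathbb E\mathbf X=r\boldsymbol\theta$ with $r\ge0$ and $\|\boldsymbol\theta\|=1$. Given $\mathbf X$, choose $\xi\in\{-\|\mathbf X\|,\|\mathbf X\|\}$ at random with mean $\langle\boldsymbol\theta,\mathbf X\rangle$. This is possible because $|\langle\boldsymbol\theta,\mathbf X\rangle|\le\|\mathbf X\|$. Then $r+\mathbb E\xi=\langle\boldsymbol\theta,\mathbf v\rangle$, and

$$
\|\mathbf v+\mathbf X-\mathbb E\mathbf X\|^2=r^2+2r\langle\boldsymbol\theta,\mathbf X\rangle+\|\mathbf X\|^2=\mathbb E[(r+\xi)^2\mid\mathbf X].
$$

The function $\cosh\sqrt x=\sum_{k\ge0}x^k/(2k)!$ is convex on $[0,\infty)$. Apply Jensen's inequality, and then (9) to each of the two exponentials in $\cosh$:

$$
\mathbb E\cosh\|\mathbf v+\mathbf X-\mathbb E\mathbf X\|\le\mathbb E\cosh(r+\xi)\le e^{c^2/2}\cosh(r+\mathbb E\xi)\le e^{c^2/2}\cosh\|\mathbf v\|.\tag{10}
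$$

Put $\lambda=\epsilon/R^2$ and $\mathbf M_t=\lambda\sum_{j\le t}(\mathbf X_j-\mathbb E\mathbf X_j)$. For each $t$, condition on $\mathbf X_1,\dots,\mathbf X_{t-1}$ and use (10) with $\mathbf v=\mathbf M_{t-1}$ and $\mathbf X=\lambda\mathbf X_t$. This gives $\mathbb E\cosh\|\mathbf M_T\|\le e^{T\lambda^2R^2/2}$. By Markov's inequality and $\cosh x\ge e^x/2$,

$$
\mathbb P(\|\mathbf M_T\|\ge\lambda T\epsilon)\le2e^{T\lambda^2R^2/2-\lambda T\epsilon}=2e^{-T\epsilon^2/(2R^2)}.\qquad\square
$$

### A.2. Proof of Theorem 3.1

By (7), the error is $\overline{u\mathbf z}-\boldsymbol\varphi$. By (6), the vectors $u_t\mathbf z_t$ have mean $\boldsymbol\varphi$ and squared norm $Ku_t^2\le KC^2$. Theorem 2.1 gives the tail bound. Independence gives the MSE $\frac1T\mathbb E\|u\mathbf z-\boldsymbol\varphi\|^2=\frac1T(K\mathbb E[u^2]-\|\boldsymbol\varphi\|^2)$. $\square$

### A.3. Proof of Theorem 4.1

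**(a)** Let $\mathbf X=(u\mathbf z,\,C\mathbf z)\in\mathbb R^{2n}$, so that $\|\mathbf X\|^2\le2KC^2$. Since $|\hat\gamma|\le C$, identity (7) gives

$$
\|\hat{\boldsymbol\phi}^{\mathrm{Adalina}}-\boldsymbol\phi\|\le\|\overline{u\mathbf z}-\boldsymbol\varphi\|+C\|\bar{\mathbf z}-\boldsymbol\nu\|\le\sqrt2\,\|\overline{\mathbf X}-\mathbb E\mathbf X\|.
$$

Apply Theorem 2.1 with $R^2=2KC^2$ at level $\epsilon/\sqrt2$.

**(b)** Here $\boldsymbol\nu=\mathbf 0$. Put $a=u-\gamma^*$ and $\mathbf d=a\mathbf z-\boldsymbol\varphi$. By (6), each of $a$, $\mathbf z$ and $\mathbf d$ has mean zero, and $V:=\mathbb E\|\mathbf d\|^2=K\sigma^2-\|\boldsymbol\varphi\|^2$. By (7),

$$
\hat{\boldsymbol\phi}^{\gamma^*}-\boldsymbol\phi=\bar{\mathbf d},\qquad\hat{\boldsymbol\phi}^{\mathrm{Adalina}}-\boldsymbol\phi=\bar{\mathbf d}-\bar a\bar{\mathbf z}.
$$

The MSE of the oracle is therefore $\mathbb E\|\bar{\mathbf d}\|^2=V/T$.

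In the next two sums, a term vanishes if some sample index occurs in it exactly once. The factor carrying that index is centered and independent of the other factors. In the first sum only $i=j=k$ remains:

$$
\mathbb E\langle\bar{\mathbf d},\bar a\bar{\mathbf z}\rangle=\frac1{T^3}\sum_{i,j,k}\mathbb E\langle\mathbf d_i,a_j\mathbf z_k\rangle=\frac{\mathbb E\langle\mathbf d,\mathbf d+\boldsymbol\varphi\rangle}{T^2}=\frac V{T^2}.
$$

The second sum is

$$
\mathbb E\|\bar a\bar{\mathbf z}\|^2=\frac1{T^4}\sum_{i,j,k,l}\mathbb E\big[a_ia_j\langle\mathbf z_k,\mathbf z_l\rangle\big]=\frac{T^2K\sigma^2+2T(T-1)\|\boldsymbol\varphi\|^2}{T^4}.
$$

To see this, note that for $k=l$ the inner product equals $K$, which leaves the $T^2$ terms with $i=j$, each equal to $K\sigma^2$. For $k\ne l$ we need $\{i,j\}=\{k,l\}$, which leaves $2T(T-1)$ terms, each equal to $\|\mathbb E[a\mathbf z]\|^2=\|\boldsymbol\varphi\|^2$.

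Expanding $\mathbb E\|\bar{\mathbf d}-\bar a\bar{\mathbf z}\|^2$ now gives (8). Since $V\ge0$, we have $\|\boldsymbol\varphi\|^2\le K\sigma^2$. Hence the numerator in (8) is at most $3K\sigma^2\le3K\|U\|_\infty^2$. $\square$

This completes the proof of (2), (3) and (4). The remaining subsections prove the supplements.

### A.4. Proof of Proposition 3.2

Subadditivity of the square root gives

$$
\sqrt{D^*}\le\sum_{s=1}^nm_s\Big(\sqrt{\tfrac ns}+\sqrt{\tfrac n{n+1-s}}\Big).
$$

We have $m_s=\int b_s(x)\,\mathrm d\mu(x)$, where the numbers $b_s(x)=\binom{n-1}{s-1}x^{s-1}(1-x)^{n-s}$ sum to one over $s\in[n]$. For $x>0$,

$$
\sum_{s=1}^nb_s(x)\frac ns=\frac1x\sum_{s=1}^n\binom nsx^s(1-x)^{n-s}\le\frac1x.
$$

By Jensen's inequality, $\sum_sb_s(x)\sqrt{n/s}\le x^{-1/2}$, where we read $0^{-1/2}$ as $\infty$. Replacing $(s,x)$ by $(n+1-s,1-x)$ bounds the other sum by $(1-x)^{-1/2}$. Integrate over $\mu$. $\square$

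### A.5. Proof of Corollary 4.2

For the Shapley value, $m_s=1/n$ for all $s$. Hence $\boldsymbol\nu=\mathbf 0$, and $\langle\mathbf z_S,\mathbf 1_n\rangle=n(m_s-m_{s+1})/q_s^*=0$. The matrix $\mathbb E[\mathbf z\mathbf z^{\mathsf T}]$ is invariant under permutations of the players, annihilates $\mathbf 1_n$ and has trace $K$. It therefore equals $\frac K{n-1}(\mathbf I-\frac1n\mathbf 1_n\mathbf 1_n^{\mathsf T})$.

For each unit vector $\boldsymbol\theta$, the Cauchy–Schwarz inequality gives

$$
\langle\boldsymbol\theta,\boldsymbol\varphi\rangle^2=\big(\mathbb E[(u-\gamma^*)\langle\boldsymbol\theta,\mathbf z\rangle]\big)^2\le\frac{K\sigma^2}{n-1}.
$$

Thus $4\|\boldsymbol\varphi\|^2\le K\sigma^2$ for $n\ge5$, and the last term of (8) is nonpositive. Finally, by (6) and (7), the MSE of $\hat{\boldsymbol\phi}^\gamma$ is $(K\mathbb E[(u-\gamma)^2]-\|\boldsymbol\varphi\|^2)/T$, which is smallest at $\gamma=\gamma^*$. $\square$

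### A.6. Proof of Proposition 4.3

Put $a=u-\gamma^*$, $\mathbf y=\mathbf z-\boldsymbol\nu$, $\boldsymbol\psi=\mathbb E[a\mathbf z]=\mathbb E[a\mathbf y]$ and $\mathbf d=a\mathbf z-\boldsymbol\psi$. By (7), the errors of the oracle and of Adalina are $\bar{\mathbf d}$ and $\bar{\mathbf d}-\bar a\bar{\mathbf y}$.

Let $A=\mathbb E[a^2\|\mathbf y\|^2]$ and $B=\sigma^2\,\mathbb E\|\mathbf y\|^2$. By the Cauchy–Schwarz inequality, both are at least $\|\boldsymbol\psi\|^2$. Because $\|\mathbf z\|^2=K$,

$$
2\langle\mathbf z,\mathbf y\rangle=\|\mathbf y\|^2+K-\|\boldsymbol\nu\|^2=\|\mathbf y\|^2+\mathbb E\|\mathbf y\|^2.
$$

The variables $a$, $\mathbf y$ and $\mathbf d$ are centered. Discarding the terms in which an index occurs once, as in A.3, we get

$$
2\,\mathbb E\langle\bar{\mathbf d},\bar a\bar{\mathbf y}\rangle=\frac{A+B-2\|\boldsymbol\psi\|^2}{T^2},\qquad\mathbb E\|\bar a\bar{\mathbf y}\|^2=\frac{A+(T-1)(B+2\|\boldsymbol\psi\|^2)}{T^3}.
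$$

In the second formula, $A$ comes from four equal indices and the rest from the three ways to form two pairs. Hence

$$
\mathbb E\|\bar{\mathbf d}-\bar a\bar{\mathbf y}\|^2-\mathbb E\|\bar{\mathbf d}\|^2=\frac{(4T-2)\|\boldsymbol\psi\|^2-(T-1)A-B}{T^3}\le\frac{3\|\boldsymbol\psi\|^2}{T^2}.
$$

It remains to note that $\|\boldsymbol\psi\|^2\le B\le K\|U\|_\infty^2$. $\square$

## Appendix B. Bridges

This appendix relates A.1 to the other short routes to vector concentration that we know of. Nothing here is used above.

### B.1. The Bernstein Inequality (Li, Yu and Low, 2026)

The random sign also proves their vector Bernstein inequality in full. Let the $\mathbf X_t$ be independent and centered, with $\|\mathbf X_t\|\le R$ and $\mathbb E\|\mathbf X_t\|^2\le\tau^2$. For $0<\epsilon\le3\tau^2/R$, take $\lambda=\epsilon/(2\tau^2)$.

The scalar $\xi$ attached to $\lambda\mathbf X_t$ in A.1 has $\mathbb E\xi=0$, $\mathbb E\xi^2\le\lambda^2\tau^2$ and $|\xi|\le\frac32$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have $e^x\le1+x+x^2$ for $|x|\le\frac32$. Thus $\mathbb Ee^{\pm\xi}\le e^{\lambda^2\tau^2}$. Using this in place of (9) gives

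$$
\mathbb P(\|\overline{\mathbf X}\|\ge\epsilon)\le2e^{T\lambda^2\tau^2-\lambda T\epsilon}=2e^{-T\epsilon^2/(4\tau^2)}.
$$

### B.2. Centered and Symmetric Summands (Pinelis, 1994)

Pinelis bounds the second derivative of $x\mapsto\cosh\|\mathbf v+x\mathbf X\|$ and integrates Taylor's formula. His method applies to all 2-smooth Banach spaces, and it gives the inequality in B.1. In Euclidean space, the first inequality in (10) replaces this calculation.

The Hoeffding bound for centered increments (Pinelis, 1994; Juškevičius and Šileikis, 2026) and the symmetrization argument (as in Chen and Lyu, 2026) both enlarge the radius from $R$ to $2R$ when applied directly to our vectors. They give the constant $8$ in (4) instead of $4$. Inserted into the original proof of (3), they give $50$ instead of $36$.

### B.3. Bounded Differences (McDiarmid, 1989)

One can also bound $\mathbb E\|\overline{\mathbf X}-\mathbb E\mathbf X\|$ by $R/\sqrt T$ and concentrate the norm around its mean, as in Bach (2009, Proposition 12). With $x=\epsilon\sqrt T/R\ge1$, the tail is at most $e^{-(x-1)^2/2}\le\sqrt e\,e^{-x^2/4}$, which is enough for (4).

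Written out in full, this route uses Hoeffding's lemma and an iteration, as A.1 does. It also needs a Doob martingale, bounds on the conditional ranges of its increments, a separate estimate of the mean, and a step that absorbs the mean into the exponent. The first inequality in (10) replaces these four steps and yields the exponent $x^2/2$.
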